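\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Stay}{\mathit{Stay}}
\newcommand{\Reach}{\mathit{Reach}}
\newcommand{\Eval}{\mathit{Eval}}
\newcommand{\Win}{\mathit{Win}}
\newcommand{\Know}{\mathit{Know}}
\newcommand{\Split}{\mathit{Split}}
\newcommand{\Good}{\mathit{Good}}
\newcommand{\All}{\mathit{All}}
\newcommand{\dom}{\operatorname{dom}}

\title{A Short Correctness Proof for Model Checking Memoryless Strategies\\
under Partial Observability and Fairness Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Busard, Pecheur, Qu and Raimondi gave two algorithms for model checking
$ATLK^F_{po}$, a logic of memoryless uniform strategies under fairness
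constraints, on finite models. This paper proves both correct without
solving a two-player game. Paths are examined only for one fixed strategy.
Soundness and completeness of the improved algorithm are then two instances
of one inclusion between sets of moves. The original statements need two
clarifications, which we show to be necessary: the conflict test must use the
same notion of uniformity as the semantics, and the target of a next-step
objective must not be pruned.
\end{abstract}

\section{Introduction}

Schobbens' logic $ATL_{ir}$~\cite{Sch} describes what agents can enforce with
partial observability and no memory. Busard, Pecheur, Qu and
Raimondi~\cite{BPQR} added knowledge and unconditional fairness constraints on
states, obtaining $ATLK^F_{po}$. Their main result is the correctness of two
model checking algorithms. The basic one enumerates uniform strategies
(their Theorem~3). The improved one alternates between discarding losing moves
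and resolving conflicts (their Theorem~4). The approach was developed further
in a journal version~\cite{BPQR15} and in Busard's thesis~\cite{Bus}.

The proofs sketched in~\cite{BPQR} rest on three facts. First, certain nested
fixpoints solve the fair game with full observability, and memoryless
strategies suffice to win it. Second, splitting produces exactly the maximal
conflict-free sets of moves. Third, the filter $\Phi$ that discards losing
moves keeps its game-theoretic meaning on the pruned models met during the
recursion.

This paper proves the correctness of both algorithms, on finite models and
with the clarifications of Remarks~\ref{rem:teams} and~\ref{rem:next}, without
using any of these facts. We interpret $\Phi(R)$ only when $R$ is a single
strategy, so that the game is just a graph. For other sets of moves we need
only that $\Phi$ deletes moves and that
\begin{equation}\label{eq:key}
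  \Phi(R)\subseteq R' \quad\Longrightarrow\quad \Phi(R)\subseteq\Phi(R').
  \tag{$*$}
\end{equation}
With a strategy in place of $R$, this says that filtering never loses the
winning part of that strategy. With a strategy in place of $R'$, it says that
a conflict-free output of the filter is winning.

To see why the last point needs an argument, take an agent who must reach a
goal and can either \emph{wait} where he is or \emph{go} to the goal. Both
moves survive the filter, although the memoryless strategy that waits loses.
So surviving moves need not form a winning strategy. Property~\eqref{eq:key}
shows that they do once no choice remains.

Section~\ref{sec:logic} recalls the logic. Section~\ref{sec:mc} states the
algorithms and proves them correct. It ends by recovering the
full-observability theorem of~\cite{BPQR}, which is no longer a prerequisite.
Section~\ref{sec:conc} concludes and credits the earlier ideas used.

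\section{Syntax and Semantics}\label{sec:logic}

\paragraph{Syntax}
Formulae are built from atomic propositions with Boolean, CTL and knowledge
operators, and with $\langle\Gamma\rangle\psi$, where $\Gamma$ is a set of
agents and $\psi$ is $X\phi_1$, $\phi_1U\phi_2$ or $\phi_1W\phi_2$. We treat
$G\phi$ as $\phi\,W\,\mathit{false}$ and $[\Gamma]$ as the dual of
$\langle\Gamma\rangle$.

As in~\cite{BPQR}, formulae are evaluated bottom-up, and the non-strategic
operators are left to the standard procedures, which compute the truth set of
a formula from those of its operands~\cite{CGP,LP}. The theorems concern the
step for $\langle\Gamma\rangle\psi$. By induction on the formula, we may
therefore replace $\phi_1,\phi_2$ by their truth sets $P,Q$. We fix $\Gamma$
and $\psi\in\{XP,\ P\,U\,Q,\ P\,W\,Q\}$ throughout.

\paragraph{Models and notation}
A model has a finite set $S$ of states, finite action sets $Act_i$, and a
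possibly non-deterministic transition relation labelled by joint actions.
Agent $i$ has an equivalence $\sim_i$ on $S$ and non-empty sets
$enabled(s,i)\subseteq Act_i$ that depend only on the $\sim_i$-class of $s$.
A path is \emph{fair} if it is infinite and visits each member of a given
family $F\subseteq 2^S$ infinitely often. We take $F\neq\emptyset$; the absence
of constraints is written $F=\{S\}$.

Let $\All=S\times Act_\Gamma$. A pair $(s,a)\in\All$ is a \emph{move} if
$a_i\in enabled(s,i)$ for all $i\in\Gamma$. Its \emph{successors} are the
states reached from $s$ by a joint action extending $a$. For $R\subseteq\All$
and $Y\subseteq S$, let $\dom R$ be the set of states occurring in $R$, and put
\begin{align*}
  R|_Y &= \{\text{moves of $R$ at states of $Y$}\},\\
  \Pre^{ac}_R(Y) &= \{\text{moves of $R$ whose successors all lie in $Y$}\},\\
  \Pre_R(Y) &= \dom \Pre^{ac}_R(Y).
\end{align*}
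A (memoryless) \emph{strategy} $\sigma$ is a set of moves with exactly one move
at each state.

Two notions of uniformity occur in~\cite{BPQR}, and we cover both. Fix a
partition of $\Gamma$ into \emph{teams}, and for $\Delta\subseteq\Gamma$ let
${\approx_\Delta}=\bigcap_{i\in\Delta}{\sim_i}$. Pairs $(s,a)$ and $(s',a')$
\emph{conflict} if $s\approx_\Delta s'$ and $a_\Delta\ne a'_\Delta$ for some
team $\Delta$. A strategy is \emph{uniform} if it is conflict-free.

\paragraph{Semantics}
The \emph{graph of $\sigma$} joins each state to the successors of its move in
$\sigma$. Let $\Win(\sigma)$ be the set of states from which every fair path of
this graph satisfies $\psi$. Let $\sim_\Gamma$ be the indistinguishability
relation of the group; the proofs work for any relation on $S$. Put
$\Know(Y)=\{s\mid \forall s'\sim_\Gamma s,\ s'\in Y\}$. Then
\begin{align*}
  s\models^F_{fo}\langle\Gamma\rangle\psi &\iff
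     s\in\Win(\sigma)\text{ for some strategy }\sigma,\\
  s\models^F_{po}\langle\Gamma\rangle\psi &\iff
     s\in\Know(\Win(\sigma))\text{ for some uniform strategy }\sigma.
\end{align*}

\begin{remark}\label{rem:teams}
A single team, with ${\sim_\Gamma}={\approx_\Gamma}$, gives the conflict test
and the uniformity used in the algorithms and proofs of~\cite{BPQR}. Singleton
teams give its semantic clause, which asks for one uniform strategy per agent,
together with the per-agent conflict test found in later work such
as~\cite{BP}. The two agree for one agent, but cannot be mixed in general.

Indeed, take states $0,1,2$ with $0\xrightarrow{a}1\xrightarrow{b}2$, all other
transitions being loops, and $F=\{S\}$. Let $\Gamma$ consist of an agent who
sees the state and an agent who sees nothing. One of them chooses between $a$
and $b$, and the other has a single action. With per-agent uniformity and
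reflexive $\sim_\Gamma$, the formula
$\langle\Gamma\rangle\,S\,U\,\{2\}$ holds at $0$ exactly when the chooser is the
agent who sees. A test that looks only at $\sim_\Gamma$ and at equality of joint
actions cannot separate the two cases.
\end{remark}

\section{Model Checking $ATLK^F_{po}$ and $ATLK^F_{fo}$}\label{sec:mc}

\paragraph{The fixpoints}
Let $B$ be a monotone operator on sets of states or on sets of moves. In the
second case, $f\in F$ stands for the set of moves at states of $f$. Define
\[
  \Stay(B)=\nu Z.B(Z),\qquad
  \Reach(B)=\mu Z.\bigcup_{f\in F}B(Y_f(Z)),\qquad
  Y_f(Z)=\nu Y.(Z\cup\overline f)\cap B(Y).
\]
For $R\subseteq\All$, put
\begin{align*}
  N_R&=\Reach(\Pre_R),\\
  B_R(Y)&=Q\cup\bigl((P\cup N_R)\cap\Pre_R(Y)\bigr),\\
  B^{ac}_R(Y)&=R|_Q\cup\bigl(R|_{P\cup N_R}\cap\Pre^{ac}_R(\dom Y)\bigr).
\end{align*}
The algorithms use a set of states $\Eval(R)$ and a set of moves
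$\Phi(R)\subseteq R$:
\[
\begin{array}{c|ccc}
  \psi & XP & P\,W\,Q & P\,U\,Q\\ \hline
  \Eval(R) & \Pre_R(P\cup N_R) & \Stay(B_R) & \Reach(B_R)\\
  \Phi(R) & \Pre^{ac}_R(P\cup N_R) & \Stay(B^{ac}_R) & \Reach(B^{ac}_R)
\end{array}
\]
In the notation of~\cite{BPQR}, $N_R$ is $\overline{Fair_{[\Gamma]}}$ computed
with the moves of $R$, and the two rows are
$\llbracket\langle\Gamma\rangle\psi\rrbracket^F_{fo}|_R$ and
$\llbracket\langle\Gamma\rangle\psi\rrbracket^{F,ac}_{fo}|_R$. To check this,
complement the formulae given there for $[\Gamma]X\overline P$,
$[\Gamma]\overline Q\,U\,(\overline P\cap\overline Q)$ and
$[\Gamma]\overline Q\,W\,(\overline P\cap\overline Q)$, noting that
$B_R(Y)=(P\cup Q\cup N_R)\cap(Q\cup\Pre_R(Y))$. All operations involved are
monotone, so $\Eval(R)$ is monotone in $R$. It ignores the pairs of $R$ that
are not moves.

\begin{remark}\label{rem:next}
For $XP$, the description in~\cite{BPQR} can also be read as replacing the
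target $P\cup N_R$ of $\Pre^{ac}_R$ by $\dom(R|_{P\cup N_R})$. That reading
makes the improved algorithm incorrect. Let one fully informed agent have two
actions from $s$ to $t$, followed by $t\to u\to u$, with $P=\{t\}$ and
$F=\{S\}$. The first call keeps only the two moves at $s$. The recursive calls
then have an empty target and miss $s$. We use the unpruned target shown in
the table.
\end{remark}

We use only the Knaster--Tarski rules for a monotone $\tau$: if
$Y\subseteq\tau(Y)$ then $Y\subseteq\nu\tau$, and if $\tau(Z)\subseteq Z$ then
$\mu\tau\subseteq Z$. The first lemma replaces the nested fixpoint by a single
induction rule. Call $Z$ \emph{$B$-closed} if, for every $f\in F$ and every set
$H$,
\begin{equation}\label{eq:rule}
  H\subseteq B\bigl(Z\cup(H\setminus f)\bigr)
  \quad\Longrightarrow\quad H\subseteq Z .
\end{equation}

\begin{lemma}\label{lem:closed}
$\Reach(B)$ is the least $B$-closed set, and $\Stay(B)$ is $B$-closed.
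\end{lemma}
\begin{proof}
Let $Z=\Reach(B)$. For each $f$ we have
$Y_f(Z)\subseteq B(Y_f(Z))\subseteq Z$, so
$Z=\bigcup_fB(Y_f(Z))\subseteq B(Z)$. Suppose that $H\subseteq B(Y)$ with
$Y=Z\cup(H\setminus f)$. Then $Y\subseteq(Z\cup\overline f)\cap B(Y)$, so
$Y\subseteq Y_f(Z)$ and $H\subseteq B(Y_f(Z))\subseteq Z$. Thus $Z$ is closed.

Now let $Z$ be any closed set and $H=B(Y_f(Z))$. Then
$Y_f(Z)=(Z\cup\overline f)\cap H\subseteq Z\cup(H\setminus f)$. Applying $B$
gives the premise of~\eqref{eq:rule}, so $H\subseteq Z$. This holds for all
$f$, whence $\Reach(B)\subseteq Z$.

Finally, for $Z=\Stay(B)$ the premise gives $Z\cup H\subseteq B(Z\cup H)$, so
$H\subseteq Z$.
\end{proof}

The second lemma is the only place where paths are analysed. It amounts to
model checking fair CTL~\cite{EL}, and we prove it in full.

\begin{lemma}\label{lem:one}
For every strategy $\sigma$, we have
$N_\sigma\subseteq\Win(\sigma)=\Eval(\sigma)=\dom\Phi(\sigma)$.
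\end{lemma}
\begin{proof}
The projection $\sigma\to S$ is a bijection that turns $\Pre^{ac}_\sigma$ and
$B^{ac}_\sigma$ into $\Pre_\sigma$ and $B_\sigma$. This gives the last equality.

Work in the graph of $\sigma$, and let $B(Y)=C\cup(D\cap\Pre_\sigma(Y))$ for
arbitrary $C,D\subseteq S$. Call $s$ \emph{safe} if every finite path from $s$
that avoids $C$ lies in $D$. Call it \emph{good} if, in addition, no fair path
from $s$ avoids $C$. A safe (good) state outside $C$ lies in $D$ and has only
safe (good) successors. Conversely, if $Y\subseteq B(Y)$, a path from $Y$ that
avoids $C$ stays in $Y\cap D$. So $\Stay(B)$ is the set of safe states. We show
that $\Reach(B)$ is the set $\Good$ of good states, using
Lemma~\ref{lem:closed}.

\emph{$\Good$ is closed.} Let $H\subseteq B(\Good\cup(H\setminus f))$ and follow
a path from $H$ that avoids $C$. Until it meets $\Good$, it stays in $H\cap D$
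and, after its first state, outside $f$. Whether or not it meets $\Good$, it
therefore lies in $D$ and is not fair. So $H\subseteq\Good$.

\emph{Every closed $Z$ contains $\Good$.} Taking $H=C$ in~\eqref{eq:rule} gives
$C\subseteq Z$. Let $L=\Good\setminus Z$. Given $f$, let $H$ be the set of states
of $L$ from which no path of at least one step, lying in $L$, ends in $f$.
A state of $H$ is in $D$, and each of its successors is good, hence in $Z$ or in
$H\setminus f$. By~\eqref{eq:rule}, $H\subseteq Z$, that is, $H=\emptyset$. From
any state of $L$ we can thus visit the constraints in turn, forever, inside
$L$. This would be a fair path avoiding $C$ from a good state, so $L=\emptyset$.

Taking $C=\emptyset$ and $D=S$ shows that $N_\sigma$ is the set of states with no
fair path. Hence $N_\sigma\subseteq\Win(\sigma)$, and a finite path extends to a
fair one exactly when it ends outside $N_\sigma$. This settles $XP$.
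Now take $C=Q$ and $D=P\cup N_\sigma$. A path violates $P\,W\,Q$ exactly when it
has a prefix that avoids $Q$ and ends outside $P$. So all fair paths from $s$
satisfy $P\,W\,Q$ exactly when $s$ is safe. As $P\,U\,Q$ further requires meeting
$Q$, they all satisfy $P\,U\,Q$ exactly when $s$ is good.
\end{proof}

\paragraph{Model checking $ATLK^F_{po}$ -- basic algorithm}
If $R\subseteq\All$ has a conflict, pick a team $\Delta$ and an
$\approx_\Delta$-class $E$ that witness it. For each $\Delta$-component $\alpha$
that occurs in $R$ at a state of $E$, form a \emph{branch} of $R$ by deleting
the pairs at states of $E$ whose $\Delta$-component is not $\alpha$. Branches
are proper subsets of $R$, so both recursions below terminate. We need two
observations.
\begin{itemize}
\item[(a)] \emph{Every conflict-free subset of $R$ lies in a branch of $R$.}
It uses at most one $\Delta$-component on $E$. Take the branch of that
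component, or any branch if it uses none.
\item[(b)] \emph{Every conflict-free set of moves lies in a uniform strategy.}
For each team and each of its classes, play the component that the set uses
there, or any enabled one if it uses none. This component is enabled throughout
the class.
\end{itemize}
Let $\Split(R)$ be $\{R\}$ if $R$ is conflict-free, and otherwise the union of
$\Split(R')$ over the branches $R'$ of $R$. The basic algorithm returns
\[
  \mathit{Basic}=\bigcup_{L\in\Split(\All)}\Know(\Eval(L)).
\]

\begin{theorem}[Theorem~3 of~\cite{BPQR}]\label{thm:basic}
In a finite model, with conflicts and uniformity defined by the same teams,
$s\in\mathit{Basic}$ if and only if $s\models^F_{po}\langle\Gamma\rangle\psi$.
\end{theorem}
\begin{proof}
We use Lemma~\ref{lem:one} and the monotonicity of $\Eval$. By~(a), each uniform
$\sigma$ lies in some $L\in\Split(\All)$, and then
$\Win(\sigma)\subseteq\Eval(L)$. By~(b), the moves of each $L\in\Split(\All)$ lie
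in some uniform $\sigma$, and then $\Eval(L)\subseteq\Win(\sigma)$. Apply the
monotone operator $\Know$ to both inclusions.
\end{proof}

\paragraph{The improved algorithm}
The second algorithm filters before each split:
\[
  \mathit{Improved}(R)=
  \begin{cases}
    \Know(\dom\Phi(R)) & \text{if $\Phi(R)$ is conflict-free},\\[2pt]
    \bigcup\{\mathit{Improved}(R')\mid R'\text{ a branch of }\Phi(R)\}
      & \text{otherwise}.
  \end{cases}
\]
In the first case, \cite{BPQR} also asks that the states $s'\sim_\Gamma s$ carry a
common action. For ${\sim_\Gamma}={\approx_\Gamma}$ this is automatic, because
$\Phi(R)$ is conflict-free.

\begin{lemma}\label{lem:key}
For all $R,R'\subseteq\All$, if $\Phi(R)\subseteq R'$ then
$\Phi(R)\subseteq\Phi(R')$.
\end{lemma}
\begin{proof}
Write $Z=\Phi(R)$ and $Z'=\Phi(R')$. We use Lemma~\ref{lem:closed} throughout.

We first prove $N_R\subseteq N_{R'}$, by showing that
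$J=N_R\cap N_{R'}\cap\dom Z$ is $\Pre_R$-closed. Let
$H\subseteq\Pre_R(J\cup(H\setminus f))$. Then $H\subseteq N_R$, as $N_R$ is
closed. Let $K$ consist of the moves of $\Pre^{ac}_R(J\cup(H\setminus f))$ at
states of $H$, so that $\dom K=H$. We have $K\subseteq Z$. For $X$, this is
because all successors of $K$ lie in $N_R$. For $W$ and $U$, it is because
$K\subseteq B^{ac}_R(Z\cup(K\setminus f))$ and $Z$ is $B^{ac}_R$-closed.
Hence $H\subseteq\dom Z$ and $K\subseteq R'$. The latter gives
$H\subseteq\Pre_{R'}(N_{R'}\cup(H\setminus f))$, so $H\subseteq N_{R'}$.
Thus $H\subseteq J$, as required.

For $X$, the inclusions $N_R\subseteq N_{R'}$ and $Z\subseteq R'$ finish the
proof. For the other cases, note that $N_R\subseteq N_{R'}$ gives
\[
  B^{ac}_R(Y)\cap R'\subseteq B^{ac}_{R'}(Y)\qquad\text{for all }Y.
\]
For $W$, we get $Z=B^{ac}_R(Z)\cap R'\subseteq B^{ac}_{R'}(Z)$, so
$Z\subseteq Z'$. For $U$, it suffices that $Z\cap Z'$ be $B^{ac}_R$-closed.
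Let $H\subseteq B^{ac}_R((Z\cap Z')\cup(H\setminus f))$. Then
$H\subseteq Z\subseteq R'$, so $H\subseteq B^{ac}_{R'}(Z'\cup(H\setminus f))$,
and so $H\subseteq Z'$.
\end{proof}

\begin{theorem}[Theorem~4 of~\cite{BPQR}]\label{thm:improved}
In a finite model, with conflicts and uniformity defined by the same teams and
with the next-step target unpruned, $s\in\mathit{Improved}(\All)$ if and only if
$s\models^F_{po}\langle\Gamma\rangle\psi$.
\end{theorem}
\begin{proof}
Suppose that $s$ is returned. Then $s\in\Know(\dom\Phi(R))$ for some $R$ with
$\Phi(R)$ conflict-free. By~(b), $\Phi(R)\subseteq\sigma$ for some uniform
$\sigma$. Lemma~\ref{lem:key} gives $\Phi(R)\subseteq\Phi(\sigma)$, and
Lemma~\ref{lem:one} gives $s\in\Know(\Win(\sigma))$.

Conversely, let $s\in\Know(\Win(\sigma))$ with $\sigma$ uniform. The argument of
the first call contains $\Phi(\sigma)$. Whenever the argument $R$ of a call
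contains $\Phi(\sigma)$, so does $\Phi(R)$, by Lemma~\ref{lem:key}. If the call
splits, so does one of the branches, by~(a). Following these branches, we reach
a conflict-free $\Phi(R)\supseteq\Phi(\sigma)$. By Lemma~\ref{lem:one}, that call
returns $s$.
\end{proof}

\paragraph{Model checking $ATLK^F_{fo}$}
The proof of the main result is complete. For completeness, we derive the
full-observability theorem from the first two lemmas.

\begin{theorem}[Theorem~1 of~\cite{BPQR}]\label{thm:fo}
In a finite model, $s\in\Eval(\All)$ if and only if
$s\models^F_{fo}\langle\Gamma\rangle\psi$.
\end{theorem}
\begin{proof}
Every strategy has $\Win(\sigma)=\Eval(\sigma)\subseteq\Eval(\All)$, so it
suffices to build one with equality.

Let $B$ be $\Pre_{\All}$ or $B_{\All}$. To \emph{saturate} a set $Z$ under $B$,
repeat the following until $Z$ is $B$-closed. Take $f$ and $H$
violating~\eqref{eq:rule}, and replace $H$ by $H\setminus Z$, which preserves the
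violation. Give each state of $H$ a move witnessing its membership in
$B(Z\cup(H\setminus f))$, where one is needed, and add $H$ to $Z$.

Saturate $\emptyset$ under $\Pre_{\All}$. By Lemma~\ref{lem:closed} the result is
$N=N_{\All}$, and the chosen moves lead from $N$ into $N$. For any strategy
$\sigma$ containing them, each step satisfies the premise of~\eqref{eq:rule} for
$\Pre_\sigma$, and so stays inside $N_\sigma$. Hence
$N=N_\sigma\subseteq\Eval(\sigma)$. It remains to choose moves outside $N$.

For $X$, give each state of $\Eval(\All)\setminus N$ a move leading into
$P\cup N$. For $W$, give each state of $\Eval(\All)\setminus(N\cup Q)$ a move
leading into $\Eval(\All)$; then $\Eval(\All)\subseteq B_\sigma(\Eval(\All))$.
For $U$, saturate $N$ under $B_{\All}$. The result contains $\Eval(\All)$, and
each step stays inside the $B_\sigma$-closed set $\Eval(\sigma)$. In all three
cases the remaining moves are arbitrary.
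\end{proof}

\paragraph{Complexity considerations}
The proofs leave the cost of the algorithms unchanged. For a given strategy,
$\Eval$ takes time polynomial in the size of the explicit model, while the
number of branches can be exponential. Correctness does not depend on the order
in which conflicts are picked.

\section{Conclusion}\label{sec:conc}

Both model checking algorithms for $ATLK^F_{po}$, read as in
Remarks~\ref{rem:teams} and~\ref{rem:next}, are correct on finite models. The
basic one needs only monotonicity and the analysis of one graph. The improved
one needs~\eqref{eq:key} in addition. Neither proof constructs a winning
strategy from a fixpoint, uses memoryless determinacy, or characterizes the
output of $\Split$.

The logic, the algorithms and the theorem statements are those of Busard et
al.~\cite{BPQR}, who relate their splitting to that of Calta et al.~\cite{CSS}.
The closest later treatments are~\cite{BPQR15,Bus}. The comparison in the
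introduction is with~\cite{BPQR}; no line-by-line comparison with those longer
texts has been made. Fixing a strategy and then checking a CTL property goes
back to Schobbens~\cite{Sch}, and Lemma~\ref{lem:one} is a form of the
characterization of fair paths by Emerson and Lei~\cite{EL}.
Rule~\eqref{eq:rule} is in the spirit of the proof rules for fair
termination~\cite{LPS}, and the choice of moves in Theorem~\ref{thm:fo} is the
usual one for memoryless strategies. Property~\eqref{eq:key} says that the
contracting operator $\Phi$ is monotone and idempotent, which is a familiar
requirement in constraint propagation~\cite{Apt}. The contribution here is to
prove it directly for the fair filter and to use it in place of the game
analysis.

\end{document}
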